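\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Mc}{M_{\mathrm{cross}}}
\newcommand{\Ms}{M_{\mathrm{single}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{On Cross-View Column Selection in Approximate Kernel Canonical Correlation Analysis: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nystr\"om approximations for kernel canonical correlation analysis (KCCA) choose the landmarks of each view by looking at that view alone. Wang (2016) asked whether the other view can be used to do better. We determine by how much. For every kernel matrix, if $M$ landmarks tailored to the other view always suffice to preserve the top $L$ canonical correlations, then one fixed set of $\tilde O(M+M^2/L^2)$ landmarks achieves nearly the same accuracy for all other views at once. The exponent $2$ cannot be lowered. We construct Gaussian kernel matrices of size polynomial in $M$ on which $M$ tailored landmarks per direction give error $1/M$ for every other view. On the same matrices, any rule that takes $M^{2-\delta}$ landmarks without seeing the other view can be made to report a correlation near $0$ when the truth is near $1$. The gain is at most polylogarithmic when $L\ge\sqrt M$, or when the spectrum decays regularly. The same square-root law relates integration to $L^2$-approximation in reproducing kernel Hilbert spaces on finite domains.
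\end{abstract}

\section{Introduction}

Kernel canonical correlation analysis (KCCA, \citealp{BJ02}) looks for nonlinear functions of two views of the data that are as correlated as possible. Let $(x_1,y_1),\dots,(x_N,y_N)$ be the training pairs. KCCA maximizes the empirical covariance of $f(x)$ and $g(y)$ over two reproducing kernel Hilbert spaces (RKHS), subject to
\[
\widehat{\mathrm{var}}\,f(x)+\lambda\norm{f}^2=1,\qquad \widehat{\mathrm{var}}\,g(y)+\lambda_2\norm{g}^2=1,
\]
where $\lambda,\lambda_2>0$. Write $K$ and $K_2$ for the two kernel matrices and $H=I-\one\one^\top/N$ for the centering matrix, and put
\[
P=HKH\,(HKH+N\lambda I)^{-1},\qquad Q=HK_2H\,(HK_2H+N\lambda_2 I)^{-1}.
\]
The squared canonical correlations $\rho_1^2\ge\rho_2^2\ge\cdots$ are the eigenvalues of $Q^{1/2}PQ^{1/2}$. View 2 enters only through $Q$. We therefore call any symmetric $Q$ with $Q\one=0$ and $0\preceq Q\prec I$ a \emph{second view}. Every such matrix arises from some $K_2$.

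For large $N$, the Nystr\"om method restricts $f$ to the span of the kernel functions at a set $S\subseteq[N]$ of landmarks. This amounts to replacing $K$ by $\tilde K_S=K_{:,S}K_{S,S}^\dagger K_{S,:}$. Let $P_S$ and $\tilde\rho_j$ be the resulting versions of $P$ and $\rho_j$. The error in the top $L$ directions is
\[
\err_L(S,Q)=\max_{j\le L}\,(\rho_j^2-\tilde\rho_j^2).
\]
We approximate view 1 only. If both views are approximated, one after the other, the errors add.

\citet{Wang16} showed that sampling by ridge leverage scores gives $\norm{P-P_S}\le\epsilon$ with
\begin{equation}\label{e:wang}
|S|=O\big((1+\deff(K,\epsilon\lambda))\log 2N\big),\qquad \deff(K,\gamma)=\tr\big(K(K+N\gamma I)^{-1}\big).
\end{equation}
This number of landmarks suffices whatever the second view is, and the rule never looks at the second view. That paper left open whether a rule that does look at it can be more accurate.

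To make the question precise, fix $K$ and $\lambda$, and for $\epsilon>0$ define
\begin{align*}
\Mc(L,\epsilon)&=\min\{M:\ \text{for each $Q$ there is $S$ with $|S|\le M$ and }\err_L(S,Q)\le\epsilon\},\\
\Ms(\epsilon)&=\min\{|S|:\ \err_L(S,Q)\le\epsilon\text{ for all }Q\}.
\end{align*}
The first is the best guarantee that any \emph{cross-view} rule can offer on this kernel matrix, with full knowledge of $Q$ and unlimited computation. The second is the best guarantee for a set chosen from a \emph{single view}; it does not depend on $L$ (Lemma~\ref{lem:reduce}). Both take the worst case over $Q$, as \eqref{e:wang} does. Without this the comparison is empty, since a second view uncorrelated with the first needs no landmarks. Clearly $\Mc(L,\epsilon)\le\Ms(\epsilon)$, and the question is how far apart they can be.

\paragraph{Our contributions}
First, we prove that the other view saves at most a square root. For every kernel matrix, and up to logarithmic factors and a factor $1+\delta$ in the accuracy,
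\[
\Ms\ \lesssim\ \Mc+(\Mc/L)^2
\]
(Theorem~\ref{thm:upper}). In particular, there is no polynomial saving once $L\ge\sqrt{\Mc}$.
Second, for polynomially or exponentially decaying spectra, we show that \eqref{e:wang} is optimal up to logarithms among all cross-view rules, whatever the eigenvectors are (Theorem~\ref{thm:regular}).
Third, we show that the full square root can be saved (Theorem~\ref{thm:lower}). The saving holds for every second view, and it is measured against every single-view rule, randomized or not. To our knowledge, neither a general bound on this gap nor a polynomial separation was known, for KCCA or for kernel regression.

\section{Cross-view column selection in KCCA}

\paragraph{Notations}
We write $\norm{\cdot}$ for Euclidean, Hilbert space and spectral norms, $\norm{\cdot}_1$ for the $\ell_1$ norm, and $\preceq$ for the positive semi-definite (PSD) order. Projectors are orthogonal, logarithms are natural, $[n]=\{1,\dots,n\}$ and $1\le L\le N$. Let $\phi$ be a feature map of view 1, and let $\Pi_S$ project onto the span of $\{\phi(x_i):i\in S\}$. Then $(\tilde K_S)_{ij}=\langle\phi(x_i),\Pi_S\phi(x_j)\rangle$. We put $E_S=P-P_S$.

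The first lemma collects all that the upper bound uses about KCCA.

\begin{lem}\label{lem:reduce}
We have $\sup_Q\err_L(S,Q)=\norm{E_S}$. Moreover, with $M=\Mc(L,\epsilon)$:
\begin{itemize}
\item[(A)] $0\preceq E_{S'}\preceq E_S$ whenever $S\subseteq S'$;
\item[(B)] for every projector $\Pi$ of rank at most $L$, there is $S$ with $|S|\le M$ and $\tr(\Pi E_S)\le\epsilon\tr\Pi$.
\end{itemize}
\end{lem}
\begin{proof}
If $S\subseteq S'$, then $\tilde K_S\preceq\tilde K_{S'}\preceq K$. The map $X\mapsto I-N\lambda(X+N\lambda I)^{-1}$ preserves the PSD order, which gives (A). Note also that $E_S=HE_SH$.

Weyl's inequality gives $\err_L(S,Q)\le\norm{E_S}$. If $E_S\ne0$, equality is approached by $Q=tuu^\top$ as $t\uparrow1$, where $u$ is a top unit eigenvector of $E_S$.

For (B), let $\Pi'$ project onto the range of $H\Pi$. Then $H\Pi H\preceq\Pi'$ and $\tr\Pi'\le\tr\Pi\le L$. For $0<t<1$, choose $S$ with $|S|\le M$ and $\err_L(S,t\Pi')\le\epsilon$. For this second view at most $\tr\Pi'$ of the $\rho_j$ are nonzero, so
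\[
t\tr(\Pi E_S)\le t\tr(\Pi'E_S)=\sum\nolimits_j(\rho_j^2-\tilde\rho_j^2)\le\epsilon\tr\Pi.
\]
There are finitely many sets $S$, so we can let $t\uparrow1$.
\end{proof}

The next two lemmas hold for any family of $N\times N$ matrices $(E_S)_{S\subseteq[N]}$ satisfying (A) and (B). Fix $\beta\in(0,1]$ and put
\begin{equation}\label{e:primes}
M'=\Big(1+\Big\lceil\frac{\log L}{\log(1+\beta)}\Big\rceil\Big)M,\qquad \epsilon'=(1+\beta)\epsilon,\qquad h=\frac{2M'\log(N+1)}{L}.
\end{equation}

\begin{lem}\label{lem:weights}
For every $W\succeq0$ of rank at most $k$, there is $S$ with $|S|\le\lceil k/L\rceil M'$ and $\tr(WE_S)\le\epsilon'\tr W$.
\end{lem}
\begin{proof}
We can split $W$ into $\lceil k/L\rceil$ PSD pieces of rank at most $L$ and, by (A), take the union of their sets. So assume $k=L$. Write $W=\sum_{j\le L}c_j\Pi_j$, where $c_j\ge0$ and $\Pi_j$ projects onto the first $j$ eigenvectors of $W$. Let $S$ be the union of the sets that (B) gives for the projectors $\Pi_\ell$ with
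\[
\ell=\min\{L,\lfloor(1+\beta)^i\rfloor\},\qquad 0\le i\le\lceil\log L/\log(1+\beta)\rceil.
\]
For each $j\le L$, one of these $\ell$ lies in $[j,(1+\beta)j]$. Hence $\tr(\Pi_jE_S)\le\tr(\Pi_\ell E_S)\le\epsilon'j$. Multiply by $c_j$ and sum.
\end{proof}

The key lemma removes the restriction on the rank, at the price of replacing the trace by a log-determinant. It rests on the fact that there are few small sets to choose from.

\begin{lem}\label{lem:logdet}
For every $W\succeq0$ and $s>0$, there is $S$ with $|S|\le M'$ and
\[
\log\det\big(I+sW^{1/2}E_SW^{1/2}\big)\le s\epsilon'\tr W+h.
\]
\end{lem}
\begin{proof}
Let $G\in\R^{N\times L}$ have independent standard Gaussian entries. For $|S|\le M'$, put $A_S=W^{1/2}E_SW^{1/2}$ and
\[
X_S=\frac L2\log\det(I+sA_S)-\frac s2\tr(G^\top A_SG).
\]
The Gaussian integral gives $\E e^{X_S}=1$. There are at most $(N+1)^{M'}$ such sets, so Jensen's inequality gives
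\[
\E\max_SX_S\le\log\E\sum\nolimits_Se^{X_S}\le M'\log(N+1).
\]
For each value of $G$, apply Lemma~\ref{lem:weights} to $W^{1/2}GG^\top W^{1/2}$, which has rank at most $L$. This gives a set with $|S|\le M'$ and $\tr(G^\top A_SG)\le\epsilon'\tr(G^\top WG)$. Therefore
\[
\max_SX_S\ge\frac L2\min_S\log\det(I+sA_S)-\frac{s\epsilon'}2\tr(G^\top WG).
\]
Take expectations, use $\E\tr(G^\top WG)=L\tr W$, and divide by $L/2$.
\end{proof}

\subsection{An upper bound on the cross-view gain}

The idea is as follows. By Lemma~\ref{lem:logdet}, one small set deals with all but about $(M/L)\log N$ directions. The remaining directions can be treated $L$ at a time, at a cost of $M$ landmarks per group.

\begin{thm}\label{thm:upper}
Let $(E_S)_{S\subseteq[N]}$ be $N\times N$ matrices satisfying (A) and (B), and let $\delta\in(0,1]$. There is a set $T$ with $\norm{E_T}\le(1+\delta)\epsilon$ and
\begin{equation}\label{e:upper}
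|T|\le C\delta^{-6}\log^2(2N)\log^2(2L)\Big(M+\frac{M^2}{L^2}\Big),
\end{equation}
where $C$ is an absolute constant. In particular, for every $K$, $\lambda$, $L$ and $\epsilon$, the number $\Ms((1+\delta)\epsilon)$ is at most the right side of \eqref{e:upper} with $M=\Mc(L,\epsilon)$.
\end{thm}
\begin{proof}
If $M=0$, then (B) gives $\norm{E_\emptyset}\le\epsilon$. So let $M\ge1$, and use \eqref{e:primes} with $\beta=\delta/10$. There are two steps.

\textbf{Step I.} We show that for every $W\succeq0$ there is a set $S$ with
\begin{equation}\label{e:trace}
\tr(WE_S)\le(1+\beta)^4\epsilon\tr W,\qquad |S|=O\Big(\frac{M'}{\beta}+\frac{M'h}{\beta^3L}\Big).
\end{equation}
We may assume $\tr W=1$. Let $k=\lceil4h/\beta^2\rceil$ and $k'=\lceil k/\beta\rceil$. Write $W=W_0+W_1$, where $W_0$ consists of the $k'$ largest eigencomponents (all of them if $k'\ge N$). Then $\norm{W_1}\le\beta/k$. Lemma~\ref{lem:weights} gives a set $S_0$ with $\tr(W_0E_{S_0})\le\epsilon'\tr W_0$.

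Apply Lemma~\ref{lem:logdet} to $W_1$ with $s=h/(\beta\epsilon')$. We get a set $S_1$ for which the eigenvalues $a_j$ of $A=W_1^{1/2}E_{S_1}W_1^{1/2}$ satisfy
\[
\sum\nolimits_j\log(1+sa_j)\le s\epsilon'(\tr W_1+\beta)\le2h/\beta.
\]
Let $\Pi$ project onto the eigenvectors with $sa_j>\beta$. Since $\log(1+\beta)\ge\beta/2$, its rank is at most $k$. The other eigenvalues satisfy $sa_j\le(1+\beta)\log(1+sa_j)$, so
\[
\tr\big((I-\Pi)A\big)\le(1+\beta)\epsilon'(\tr W_1+\beta).
\]
The matrix $W_2=W_1^{1/2}\Pi W_1^{1/2}$ has rank at most $k$ and trace at most $k\norm{W_1}\le\beta$. Lemma~\ref{lem:weights} gives a set $S_2$ with $\tr(W_2E_{S_2})\le\epsilon'\beta$.

Let $S=S_0\cup S_1\cup S_2$. Since $W=W_0+W_1^{1/2}(I-\Pi)W_1^{1/2}+W_2$, property (A) gives
\[
\tr(WE_S)\le\epsilon'\big[\tr W_0+(1+\beta)(\tr W_1+\beta)+\beta\big]\le(1+\beta)^3\epsilon'.
\]
Also $|S|\le(\lceil k'/L\rceil+1+\lceil k/L\rceil)M'$. This proves \eqref{e:trace}.

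\textbf{Step II.} We pass from traces to the spectral norm. Let $T_0=\emptyset$. For $p=1,2,\dots$, put $Y=E_{T_{p-1}}$ and apply \eqref{e:trace} with $W=Y^{p-1}$, where $Y^0=I$. Let $T_p$ be the union of $T_{p-1}$ and the resulting set, and put $X=E_{T_p}\preceq Y$.

If $u$ is a unit eigenvector of $X$ with eigenvalue $x$, Jensen's inequality gives $u^\top Y^{p-1}u\ge(u^\top Yu)^{p-1}\ge x^{p-1}$. Multiplying by $x$ and summing over an eigenbasis of $X$, we obtain
\[
\tr X^p\le\tr(Y^{p-1}X)\le(1+\beta)^4\epsilon\,\tr Y^{p-1}.
\]
By induction, $\tr E_{T_p}^p\le N\big((1+\beta)^4\epsilon\big)^p$. For $p=\lceil\log(2N)/\beta\rceil$ this gives $\norm{E_{T_p}}\le e^{5\beta}\epsilon\le(1+\delta)\epsilon$.

The set $T_p$ is a union of $p$ sets of the size in \eqref{e:trace}. Since $M'=O(M\log(2L)/\beta)$, the bound \eqref{e:upper} follows. The statement about $\Ms$ follows from Lemma~\ref{lem:reduce}.
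\end{proof}

\paragraph{Remarks}
1. Prior knowledge of the other view is allowed. Suppose only second views $Q\preceq\bar Q$ can occur, for a given second view $\bar Q$. Then the family $\bar Q^{1/2}E_S\bar Q^{1/2}$ satisfies (A) and (B), as one sees by testing with $Q=\bar Q^{1/2}\Pi\bar Q^{1/2}$. So the theorem also holds with both $\Mc$ and $\Ms$ restricted to this class.

2. \citet{Wang16} works with the surrogate matrix $PQ$ of \citet{BJ02} and bounds its error in spectral norm. A rule that achieves $\norm{PQ-P_SQ}\le\epsilon$ for each $Q$ of rank at most $L$ also yields (B), by the proof of Lemma~\ref{lem:reduce}. The set $T$ then gives $\norm{PQ-P_TQ}\le(1+\delta)\epsilon$ for all $Q$.

3. Consider an RKHS on $N$ points, with a measure given by a diagonal matrix $D$, and take $E_S=D^{1/2}(K-\tilde K_S)D^{1/2}$. Let $e_M(w)$ be the least worst-case error of an $M$-node quadrature rule for the weight function $w$. Let $g_M$ be the least worst-case error of $L^2$-approximation from $M$ function values. Then $e_M(w)^2=\min_{|S|\le M}w^\top D^{1/2}E_SD^{1/2}w$ and $g_M^2=\min_{|S|\le M}\norm{E_S}$. The theorem with $L=1$ gives the first inequality in
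\begin{equation}\label{e:ibc}
g_{\lceil C\delta^{-6}M^2\log^2(2N)\rceil}\ \le\ (1+\delta)\sup_{\norm{w}_{L^2}=1}e_M(w)\ \le\ (1+\delta)\,g_M .
\end{equation}
The second inequality is classical.

\subsection{Kernels with regular spectra}

For the usual spectra, Lemma~\ref{lem:logdet} gives a much smaller gap.

\begin{thm}\label{thm:regular}
Let $\epsilon\le1/8$, and let $r$ be the number of eigenvalues of $HKH$ that are at least $8\epsilon N\lambda$. Then $\Mc(L,\epsilon)\ge r/(16\log(N+1))$ for every $L$.
\end{thm}
\begin{proof}
It suffices to treat $L=1$. Let $M=\Mc(1,\epsilon)$ and $\beta=1$, so that $M'=M$ and $\epsilon'=2\epsilon$. Let $W$ project onto the top $r$ eigenvectors of $P$, whose eigenvalues are at least $4\epsilon$. If $|S|\le M$, then $P_S$ has rank at most $M$. So $WE_SW$ has at least $r-M$ eigenvalues that are at least $4\epsilon$. Lemma~\ref{lem:logdet} with $s=1/(4\epsilon)$ gives
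\[
(r-M)\log2\le r/2+2M\log(N+1).
\]
Hence $(\log2-1/2)\,r\le3M\log(N+1)$, which implies the claim.
\end{proof}

\paragraph{Remark}
Suppose the $j$-th eigenvalue of $K/N$ is of order $j^{-b}$ with $b>1$, or of order $e^{-cj^b}$ with $b,c>0$. Then $\deff(K,\epsilon\lambda)=O(r+1)$. So \eqref{e:wang} is within a factor $O(\log^2 2N)$ of $1+\Mc(L,\epsilon)$.

\subsection{A hashing network}

To show that Theorem~\ref{thm:upper} is sharp, we need columns with two properties. Each vector of a $d$-dimensional space should be close to a combination of about $d$ of them. But approximating a constant fraction of the dimensions at once should take about $d^2$. Our columns are the possible local states of a network that hashes a message of length $d$ in many ways. One message needs one state per gate. A large subspace of messages will need many states at many of the last gates.

We use two lemmas, both derived from standard tools in the appendix. We write $z_D$ for the restriction of a vector $z$ to the index set $D$.

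\begin{lem}\label{lem:spread}
There is an absolute constant $C_0\ge1$ with the following property. For every subspace $Z\subseteq\R^T$ of dimension $r\ge1$, there are a probability measure $p$ on the finite set $T$ and a subspace $Z'\subseteq Z$ of dimension at least $r/2$ such that
\[
\norm{z_D}_1\le C_0\sqrt{p(D)}\,\norm{z}_1\qquad\text{for all $z\in Z'$ and $D\subseteq T$.}
\]
\end{lem}

\begin{lem}\label{lem:hash}
Let $a,k\ge1$ and $c\ge4$ be integers, let $n=ca$, and let $\Sigma$ be a finite set with $|\Sigma|\ge3\cdot2^ck^2$. There are maps $h_1,\dots,h_n:\Sigma^a\to\Sigma$ with the following property. Every $T\subseteq\Sigma^a$ with $|T|\le k$ can be ordered so that each $u\in T$ shares its $h_t$-value with a later element of $T$ for at most a fraction $4/c$ of the indices $t$.
\end{lem}

Fix $c=\lceil128C_0^2\rceil$. For integers $a\ge2$ and $m\ge2$, put
\[
n=ca,\qquad d=a^m,\qquad M=n^m,\qquad q=M^5,\qquad \Sigma=\{-q,\dots,q\}.
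\]
For large $m$, Lemma~\ref{lem:hash} applies with $k=M^2$, and we fix its maps $h_t$.

A \emph{gate} is a pair of words $(\tau,j)$ with $\tau\in[n]^i$ and $j\in[a]^{m-1-i}$, for some $0\le i\le m-1$. We call $\tau$ its \emph{seed}. The number of gates is at most $2n^{m-1}\le M/2$. A \emph{message} is a vector $v\in\Sigma^d$, indexed by $[a]^m$. It gives each gate a state in $\Sigma^a$ by the rules
\[
u_{(\emptyset,j)}=(v_{bj})_{b\in[a]},\qquad u_{(\tau t,j)}=\big(h_t(u_{(\tau,bj)})\big)_{b\in[a]},
\]
where $bj$ and $\tau t$ denote concatenation with one letter.

Let $\Omega$ be the set of all pairs $(g,u)$ of a gate $g$ and a state $u\in\Sigma^a$. We define two linear maps on $\R^\Omega$. The \emph{readout} $A:\R^\Omega\to\R^d$ is
\[
(Az)_{bj}=\sum\nolimits_u z_{(\emptyset,j),u}\,u_b/q .
\]
The \emph{check map} $B$ has one coordinate for each gate $(\tau t,j)$, each $b\in[a]$ and each $\sigma\in\Sigma$:
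\begin{equation}\label{e:check}
(Bz)_{\tau t,j,b,\sigma}=\sum_{u:\,h_t(u)=\sigma}z_{(\tau,bj),u}\ -\sum_{u:\,u_b=\sigma}z_{(\tau t,j),u}.
\end{equation}
Each column of $B$ has between $1$ and $2n$ nonzero entries, all equal to $\pm1$. Write $z^\tau$ for the restriction of $z$ to the gates whose seed is exactly $\tau$. Then $\norm{Az}\le\sqrt a\,\norm{z^\emptyset}_1$.

For a message $v$, let $z(v)\in\{0,1\}^\Omega$ mark the state of every gate. By construction,
\begin{equation}\label{e:complete}
\norm{z(v)}_1\le M/2,\qquad Az(v)=v/q,\qquad Bz(v)=0.
\end{equation}
The next lemma says that a subspace of vectors that nearly pass the checks needs a large support. The vectors may have arbitrary real entries, so they need not come from messages.

\begin{lem}\label{lem:support}
Let $S\subseteq\Omega$ with $|S|\le M^2$, and let $Z$ be an $r$-dimensional space of vectors supported on $S$. Suppose $\norm{Bz}_1<\norm{z^\emptyset}_1/M$ for all nonzero $z\in Z$. Then $|S|\ge r\,(n/4)^{m-1}$.
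\end{lem}
\begin{proof}
Assume $r\ge1$. Call a seed $\tau\in[n]^i$ \emph{good} if there is a subspace $Z_\tau\subseteq Z$ of dimension at least $r2^{-i}$ on which $\norm{z^\tau}_1\ge(4a)^{-i}\norm{z^\emptyset}_1$. Since $z^\emptyset\ne0$ for nonzero $z\in Z$, the map $z\mapsto z^\tau$ is then injective on $Z_\tau$. The empty seed is good. We claim that if $\tau$ is good and $i\le m-2$, then $\tau t$ is good for at least half of the $t\in[n]$.

Let $S^\tau$ be the part of $S$ at the gates with seed $\tau$. Apply Lemma~\ref{lem:spread} to the image of $Z_\tau$ in $\R^{S^\tau}$. We get a probability measure $p$ on $S^\tau$ and, after pulling back, a subspace $Z'\subseteq Z_\tau$ of dimension at least $r2^{-i-1}$.

At each gate with seed $\tau$, order the states that belong to $S$ as in Lemma~\ref{lem:hash}. Let $D_t\subseteq S^\tau$ consist of the states that share their $h_t$-value with a later state of the same gate. The average of $p(D_t)$ over $t$ is at most $4/c$. So $p(D_t)\le8/c$ for at least half of the $t$. For such $t$ and all $z\in Z'$,
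\[
\norm{z_{D_t}}_1\le C_0\sqrt{8/c}\;\norm{z^\tau}_1\le\tfrac14\norm{z^\tau}_1 .
\]
At any one gate, each nonempty fiber of $h_t$ within $S$ has exactly one state outside $D_t$, namely its last. The triangle inequality on each fiber gives
\[
\sum_{j,b,\sigma}\Big|\sum_{u:\,h_t(u)=\sigma}z_{(\tau,bj),u}\Big|\ \ge\ \norm{z^\tau}_1-2\norm{z_{D_t}}_1\ \ge\ \tfrac12\norm{z^\tau}_1 .
\]
By \eqref{e:check}, the left side is at most $\norm{Bz}_1+a\norm{z^{\tau t}}_1$. Since $M\ge(4a)^m$ and $\tau$ is good, we have $\norm{Bz}_1\le\frac14\norm{z^\tau}_1$. Hence $\norm{z^{\tau t}}_1\ge\norm{z^\tau}_1/(4a)$ on $Z'$, which proves the claim.

It follows that at least $(n/2)^{m-1}$ seeds of length $m-1$ are good. For each of them, injectivity gives $|S^\tau|\ge r2^{-(m-1)}$. The sets $S^\tau$ are disjoint, so the lemma follows.
\end{proof}

\subsection{A kernel with quadratic cross-view gain}

\begin{thm}\label{thm:lower}
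For every $\delta\in(0,1]$, there are a constant $C_\delta$ and arbitrarily large integers $M$ with the following property. There exist $N\le M^{C_\delta}$ points in a Euclidean space, a Gaussian kernel and $\lambda>0$ such that:
\begin{enumerate}
\item[(a)] $\Mc(L,1/M)\le LM$ for every $L$.
\item[(b)] There is a random second view, given by labels in $\{-1,0,1\}$ and the linear kernel, for which $\rho_1^2\ge1-M^{-\delta/5}$ always, while
\[
\E\,\tilde\rho_1^2\le M^{-\delta/5}\qquad\text{for every fixed $S$ with }|S|\le M^{2-\delta}.
\]
In particular, $\Ms(1/2)>M^{2-\delta}$.
\item[(c)] $\deff(K,\epsilon\lambda)\le M^{2+\delta}/\epsilon$ for all $\epsilon\in(0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\zeta=\delta/4$, and fix $a$ so large that $4c\le n^\zeta$. Then
\begin{equation}\label{e:d}
M^{1-\zeta}\le4^{-m}d\le d\le M .
\end{equation}
We take $m$ sufficiently large in terms of $\delta$, and put
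\[
\theta=M^{-4},\qquad \kappa=M^{-1},\qquad \mu=M^{-\zeta},\qquad R=M^7|\Omega|.
\]

The data are unit vectors with three blocks of coordinates: a signal block $\R^d$, a block for the checks, and a private block $\R^{d\times R}$. There are two kinds of points:
\begin{align*}
\text{network points}\quad&\pm x_\omega=\pm(\theta Ae_\omega,\ Be_\omega,\ 0)/\nu_\omega,&&\omega\in\Omega,\\
\text{bulk points}\quad&\pm(\sqrt\kappa\,e_j,\ 0,\ \sqrt{1-\kappa}\,e_{j,l}),&&j\in[d],\ l\in[R].
\end{align*}
Here the $e$'s are coordinate vectors, both signs are included, and $\nu_\omega\le\sqrt{3n}$ normalizes the length. We have $N=2|\Omega|+2dR$ and $|\Omega|\le M(3M^5)^a$, so $N\le M^{C_\delta}$.

We use the kernel $\exp(-s\norm{x-x'}^2/2)$ with $s=M^{-16}/N$. Multiplying the kernel and $\lambda$ by the same constant changes none of the quantities in the theorem. On the unit sphere we may therefore work with $s^{-1}e^{s\langle x,x'\rangle}$. Its Taylor series gives a feature map
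\[
\phi(x)=\big(s^{-1/2},\ x,\ \psi(x)\big),\qquad \norm{\psi(x)}^2=(e^s-1-s)/s\le s.
\]
In this normalization, set $N\lambda=2R\kappa\mu$. The rest of the proof has four steps.

\textbf{Step I.} We reduce to the signal block. Let $\Lambda$ map a vector of the feature space to its signal block, and put
\[
G_S=\Lambda\Pi_S\Lambda^*\in\R^{d\times d},\qquad \varphi(X)=X(X+\mu I)^{-1}.
\]
Note that $0\preceq G_S\preceq I$. Let $U\in\R^{N\times d}$ have the row $\pm e_j^\top/\sqrt{2R}$ at each bulk point, with that point's sign and index $j$, and zero rows at the network points. Then $U^\top U=I$ and $U^\top\one=0$.

Let $F$ be the operator whose rows are the centered feature vectors, so that $H\tilde K_SH=F\Pi_SF^*$. The points sum to zero, so centering only removes the constant coordinate and centers $\psi$. Besides $\sqrt{2R\kappa}\,U\Lambda$, the operator $F$ has three parts. The private block has norm at most $\sqrt2$. The rows $\pm x_\omega$ have norm at most $\sqrt{2|\Omega|}$ together. The $\psi$ block has norm at most $\sqrt{Ns}\le1$. Thus
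\[
F=\sqrt{2R\kappa}\,(U\Lambda+\Delta),\qquad \norm\Delta\le3\sqrt{|\Omega|/(R\kappa)}=3M^{-3}.
\]
For every projector $\Pi$ on the feature space, it follows that
\begin{equation}\label{e:signal}
\norm{F\Pi F^*/(2R\kappa)-U\Lambda\Pi\Lambda^*U^\top}\le9M^{-3}.
\end{equation}
The resolvent identity gives $\norm{\varphi(X)-\varphi(Y)}\le\norm{X-Y}/\mu$ for PSD $X$ and $Y$, as in \citet[Lemma~2]{Wang16}. Taking $\Pi=\Pi_S$ and $\Pi=I$, we obtain
\begin{equation}\label{e:reduced}
\norm{P_S-U\varphi(G_S)U^\top}\le9M^{-2},\qquad \norm{P-UU^\top/(1+\mu)}\le9M^{-2}.
\end{equation}

\textbf{Step II.} We prove (a). Given $Q$, let $w_1,\dots,w_\ell$ be the top $\ell=\min\{L,d\}$ orthonormal eigenvectors of $U^\top QU$, and let $\Pi$ project onto their span. Round $qw_i$ to a message $v_i$, so that $\norm{v_i/q-w_i}\le\sqrt d/q$. Let $S$ consist of the points $\pm x_\omega$ with $\omega$ in the support of some $z(v_i)$. Then $|S|\le LM$.

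The span of the landmarks contains the vectors
\[
f_i=\frac1{2\theta}\sum_\omega z(v_i)_\omega\,\nu_\omega\big(\phi(x_\omega)-\phi(-x_\omega)\big).
\]
By \eqref{e:complete}, the signal block of $f_i$ is $v_i/q$, and its constant, check and private blocks vanish. Its $\psi$ block has norm at most $M\sqrt{3ns}/\theta\le\sqrt{3n}\,M^{-3}$. Hence $\norm{f_i-\Lambda^*w_i}\le M^{-5/2}$, and
\[
\norm{(I-G_S)\Pi}\le\norm{(I-\Pi_S)\Lambda^*\Pi}\le\sqrt d\,M^{-5/2}\le M^{-2}.
\]
Put
\[
Y=\frac{I}{1+\mu}-\varphi(G_S)=\frac{\mu}{1+\mu}(G_S+\mu I)^{-1}(I-G_S).
\]
Then $\norm{Y\Pi}\le M^{-2}$ and $Y\preceq I/(1+\mu)$. Writing $Y=(I-\Pi)Y(I-\Pi)+Y\Pi+\Pi Y(I-\Pi)$, we get $Y\preceq(I-\Pi)/(1+\mu)+2M^{-2}I$. With \eqref{e:reduced}, this gives
\[
P_S\succeq\frac{U\Pi U^\top}{1+\mu}-11M^{-2}I,\qquad P\preceq\frac{UU^\top}{1+\mu}+9M^{-2}I.
\]
By the choice of $\Pi$, the matrices $Q^{1/2}U\Pi U^\top Q^{1/2}$ and $Q^{1/2}UU^\top Q^{1/2}$ have the same top $L$ eigenvalues. So $\err_L(S,Q)\le20M^{-2}\le1/M$.

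\textbf{Step III.} We show that for $|S|\le M^{2-\delta}$, few eigenvalues of $G_S$ exceed $\mu^2$. Let $V$ be the linear span of the points in $S$, and let $\Pi_V$ project onto it. The span of their feature vectors lies in the orthogonal sum of $V$, the constant block and the $\psi$ block. So $G_S\preceq\Lambda\Pi_V\Lambda^*$. If $G_S$ has $r$ eigenvalues above $\mu^2$, there is therefore an $r$-dimensional subspace $V'\subseteq V$ with $\norm{\Lambda f}>\mu\norm f$ for all nonzero $f\in V'$.

Let $S_0=\{\omega:\ x_\omega\text{ or }-x_\omega\text{ is in }S\}$. Every $f\in V'$ can be written as
\[
f=(\theta Az+\Gamma\alpha,\ Bz,\ \alpha),
\]
where $z$ is supported on $S_0$ and $\alpha$ on the private coordinates of the bulk points in $S$. The matrix $\Gamma$ has one column $\sqrt{\kappa/(1-\kappa)}\,e_j$ for each such coordinate $(j,l)$. By fixing the representation on a basis of $V'$, we make $(z,\alpha)$ a linear function of $f$.

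The squared Frobenius norm of $\Gamma$ is at most $2\kappa|S|$. So at most $8\kappa|S|/\mu^2$ of its singular values exceed $\mu/2$. Hence $\norm{\Gamma\alpha}\le\mu\norm\alpha/2$ on a subspace $V''\subseteq V'$ of dimension at least $r-8\kappa|S|/\mu^2$. For nonzero $f\in V''$,
\[
\theta\norm{Az}\ge\norm{\Lambda f}-\norm{\Gamma\alpha}>\frac\mu2\norm f\ge\frac\mu2\norm{Bz}.
\]
In particular $z^\emptyset\ne0$, so $f\mapsto z$ is injective on $V''$. The vector $Bz$ has at most $2nM^2$ nonzero entries, so
\[
\norm{Bz}_1\le\sqrt{2n}\,M\cdot\frac{2\theta}{\mu}\sqrt a\,\norm{z^\emptyset}_1\le3nM^{-5/2}\norm{z^\emptyset}_1<\frac{\norm{z^\emptyset}_1}{M}.
\]
Lemma~\ref{lem:support}, applied to $S_0$, gives $\dim V''\le|S|(4/n)^{m-1}$. Using \eqref{e:d} and $|S|\le M^{2-4\zeta}$, we conclude that
\begin{equation}\label{e:few}
\frac rd\le\frac{|S|}{Md}\Big(\frac8{\mu^2}+n4^m\Big)\le8M^{-\zeta}+nM^{-3\zeta}\le9\mu .
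\end{equation}

\textbf{Step IV.} We prove (b) and (c). Let $\xi$ be uniform on $\{-1,1\}^d$. Take the label vector $\sqrt{2R}\,U\xi\in\{-1,0,1\}^N$ with the linear kernel. Choose $\lambda_2$ so that $Q=(1-\mu)yy^\top$, where $y=U\xi/\sqrt d$ is a centered unit vector. By \eqref{e:reduced},
\[
\rho_1^2=(1-\mu)\,y^\top Py\ge1-2\mu-9M^{-2}.
\]
For scalars $g\ge0$ we have $\varphi(g)\le\min\{1,g/\mu\}$. So \eqref{e:reduced} and \eqref{e:few} give
\[
\E\,\tilde\rho_1^2\le\E\,y^\top P_Sy\le\frac{\tr\varphi(G_S)}d+9M^{-2}\le10\mu+9M^{-2}.
\]
Since $\mu=M^{-\delta/4}$, this proves (b) for large $m$.

Finally, $K$ is the sum of a rank-one matrix and a PSD matrix of trace at most $2N$. So $\deff(K,\gamma)\le1+2/\gamma$. Since $N\le4dR$, we have $1/\lambda\le2d/(\kappa\mu)\le2M^{2+\zeta}$, and (c) follows.
\end{proof}

\paragraph{Remarks}
1. Parts (a) and (b) give $\Ms(1/2)>(\Mc(L,1/M)/L)^{2-\delta}$ for every $L$, with $\log N=O(\log M)$. So the term $M^2/L^2$ in Theorem~\ref{thm:upper} has the optimal exponent, even if the single-view set is allowed a far larger error. Part (b) extends to randomized single-view rules by averaging over their randomness.

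2. By (c) and \eqref{e:wang}, at constant accuracy, ridge leverage score sampling is nearly the best single-view rule on this kernel. The loss therefore comes from ignoring the other view, and no other single-view scores can repair it.

3. The exponent in \eqref{e:ibc} is also optimal. Take the linear kernel on the same points, with the uniform measure. Steps I--III are unchanged, and \eqref{e:signal} shows that $(K-\tilde K_S)/(2R\kappa)$ is within $9M^{-3}$ of $U(I-G_S)U^\top$. By Step II, $M$ nodes make its quadratic form $O(M^{-2})$ at any given unit vector. By \eqref{e:few}, its norm is $1-o(1)$ whenever $|S|\le M^{2-\delta}$.

\section{Related work}

Most of the theory of the Nystr\"om method concerns rules that see only the kernel matrix. Examples are ridge leverage scores \citep{AM15,MM17} and randomly pivoted Cholesky \citep{CETW25}; see \citet{EKN26} for a recent survey. \citet{Wang16} brought ridge leverage scores to KCCA and posed the question studied here.

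Rules that also use a target include greedy selection for regression \citep{SB00,WSH23} and incomplete Cholesky decomposition with side information \citep{BJ05}. Supervised kernel thinning \citep{GCD24} uses labels to build a coreset, and provably improves on i.i.d.\ subsampling of the training set. These works compare particular algorithms. We compare the best target-aware choice with the best target-free choice on the same kernel matrix.

The closest results are in information-based complexity. \citet{HKNV22} use the inequality $e_M(w)\le g_M$ to prove lower bounds for $L^2$-approximation, and show that its two sides have the same order for periodic Sobolev spaces with regular weights. Together with the upper bound of \citet{DKU23}, their examples identify the worst behavior compatible with a given spectrum. They do not compare the two sides for an arbitrary kernel, which is what \eqref{e:ibc} does. Theorem~\ref{thm:regular} is a counting argument in the tradition of entropy lower bounds for best $m$-term approximation \citep{KT94}.

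Several ingredients are borrowed. Step II of Theorem~\ref{thm:upper} is a polynomial relative of matrix multiplicative weights \citep{AK07}. Our network is the tree hashing of \citet{WC81}, run on all seeds at once. The maps of Lemma~\ref{lem:hash} form a lossless expander \citep{CRVW02}, and the effect of such graphs on $\ell_1$ norms is known from \citet{BGIKS08}. Encoding local states as columns tied by linear checks is a device from hardness of approximation \citep{ABSS97}. What we add to these is Lemma~\ref{lem:support}, which follows the dimension of a whole subspace of approximate solutions through the network.

\section{Discussion}

Our results count landmarks and do not address the time needed to find them. In Theorem~\ref{thm:lower}, a rule that knows the network finds them by evaluating it. For a general kernel, choosing the best landmarks is a sparse regression problem, and sparse regression is hard to approximate \citep{FKT15}. The example is artificial and high-dimensional, and its constants are large. We report no experiments.

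Theorems~\ref{thm:upper} and~\ref{thm:regular} show where a large gain can be sought: it requires both few canonical directions and an irregular spectrum. The speech experiment of \citet{Wang16} uses $L=112$ and at most $5000<L^2$ landmarks. This is the range in which Theorem~\ref{thm:upper} excludes a polynomial gain, although its logarithmic factors are not negligible at that size. Neither theorem excludes a gain for one particularly easy second view.

\section{Conclusions}

Information from the other view can reduce the number of landmarks that Nystr\"om KCCA needs, and we have found the exact exponent of this reduction. For every kernel matrix, a single-view set needs at most $\tilde O(M+M^2/L^2)$ landmarks to match a cross-view guarantee of $M$. For some kernel matrices it needs $(M/L)^{2-\delta}$. It remains open whether the loss in the lower bound can be made polylogarithmic, and whether a polynomial gain occurs for standard kernels in a fixed input dimension.

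\appendix

\section{Proof of Lemma~\ref{lem:spread}}

We use three classical results.
\begin{enumerate}
\item[(i)] \citep{Lewis78} Every $r$-dimensional subspace $Z\subseteq\R^T$ can be parametrized as $z(y)=(w_i\langle u_i,y\rangle)_{i\in T}$ for $y\in\R^r$, with weights $w_i\ge0$ and unit vectors $u_i$ such that $\sum_iw_iu_iu_i^\top=I_r$.
\item[(ii)] (Geometric Brascamp--Lieb inequality; see \citealp{Ball91}.) For such $w_i,u_i$ and integrable $f_i\ge0$, we have $\int_{\R^r}\prod_if_i(\langle u_i,y\rangle)^{w_i}\,dy\le\prod_i\big(\int_\R f_i\big)^{w_i}$.
\item[(iii)] (Volume ratio theorem; \citealp{STJ80}; \citealp[Theorem~6.1]{Pisier89}.) Let a symmetric convex body $\mathcal K\subset\R^r$ contain a centered Euclidean ball $\mathcal B$, with $\vol\mathcal K\le v^r\vol\mathcal B$. For each $1\le k<r$, there is a $k$-dimensional subspace $Y$ with $\mathcal K\cap Y\subseteq(4\pi v)^{r/(r-k)}\mathcal B$.
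\end{enumerate}

\begin{proof}
Use (i). Taking traces gives $\sum_iw_i=r$, so $p=w/r$ is a probability measure. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\norm{z(y)_D}_1\le\sqrt{r\,p(D)}\;\norm y .
\end{equation}
If $r=1$, then $\norm{z(y)}_1=\norm y$ and we are done.

Let $r\ge2$ and $\mathcal K=\{y:\norm{z(y)}_1\le1\}$. By \eqref{e:cs}, $\mathcal K$ contains the ball $\mathcal B$ of radius $r^{-1/2}$. This ball contains the cube $[-1/r,1/r]^r$, so $\vol\mathcal B\ge(2/r)^r$. By (ii) with $f_i(t)=e^{-|t|}$,
\[
r!\,\vol\mathcal K=\int_{\R^r}e^{-\norm{z(y)}_1}\,dy\le2^r.
\]
Thus $\vol\mathcal K\le e^r\vol\mathcal B$. Apply (iii) with $k=\lceil r/2\rceil$, for which $r/(r-k)\le3$. On the resulting subspace $Y$ we have $\sqrt r\,\norm y\le(4\pi e)^3\norm{z(y)}_1$. By \eqref{e:cs}, the lemma holds with $Z'=z(Y)$ and $C_0=(4\pi e)^3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hash}}

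\begin{proof}
Choose all values $h_t(u)$ independently and uniformly. Fix $T$ with $1\le|T|=j\le k$, and reveal the $nj$ values $h_t(u)$, $u\in T$, one at a time. Given the past, each repeats an earlier value of the same $h_t$ with probability at most $k/|\Sigma|$. So there are $2aj$ or more repeats with probability at most $2^{nj}(k/|\Sigma|)^{2aj}$. There are at most $|\Sigma|^{aj}$ sets of size $j$, and
\[
\sum_{j\ge1}\big(2^ck^2/|\Sigma|\big)^{aj}\le\sum_{j\ge1}3^{-j}<1.
\]
Hence some choice of the maps satisfies $\sum_t|h_t(T)|\ge(n-2a)|T|$ whenever $|T|\le k$.

At least $2|h_t(T)|-|T|$ elements of $T$ are alone in their fiber under $h_t$. Summing over $t$ gives at least $(n-4a)|T|$ such pairs $(u,t)$. So some $u\in T$ collides with another element of $T$ for at most $4a=4n/c$ indices $t$. Put this element first, and order $T\setminus\{u\}$ in the same way.
\end{proof}

\end{document}
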